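# Multi-Task Best Arm Identification with Risk Constraint: A Fixed Budget Costs Θ(K+S) Extra Tasks in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-task best arm identification with risk constraint under a fixed sampling budget. There are $M$ tasks, each with $K$ arms and $S$ quantile constraints per arm. The fixed-confidence complexity of this problem is a sum $H=\sum_aH_a$ of single-task complexities, and the fixed-budget case was left open. We assume that all means lie in known intervals on which the variances are bounded above and below. We give a strategy that needs no knowledge of the gaps and whose error probability, as the budget $T$ grows, is at most $\exp(-(1-o(1))T/D)$ with
$$D=H-c_0H^{-1/3}\sum_aH_a^{4/3}+C_0(K+S)\max_aH_a .$$
The positive constants depend only on the variance bounds. Lower bounds show that each term is optimal among guarantees of this form. The coefficient of $H$ cannot be reduced, the factor $K+S$ is necessary, and the middle term has the right order in $M$. For one task, risk constraints thus raise the worst-case price of a fixed budget from $\Theta(\log K)$ to $\Theta(K+S)$. For many tasks this price is paid only once, and with enough equally hard tasks a fixed budget is strictly cheaper than fixed confidence.

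## 1 Introduction

Best arm identification (BAI) is often carried out for many populations at once and under safety requirements. The paper *Multi-Task Best Arm Identification with Risk Constraint*, cited below as MTRC, gives a model for this situation. Each sample measures one metric of one arm in one task. In every task, the agent seeks the arm with the best mean among those whose risk quantiles stay below a threshold. MTRC determines the fixed-confidence sample complexity $H\log(1/\delta)$, and its first open direction asks for an optimal fixed-budget strategy.

This question matters in its main application, since the size of a drug screening program is usually set in advance. It also gives the multi-task formulation a new role. The fixed-confidence complexity is additive over tasks, whereas a budget can be moved from one task to another.

Existing fixed-budget guarantees for several bandits lose a multiplicative factor, and they do not cover constraints. Constraints bring two further difficulties. One unlucky risk estimate can hide the best arm and make an easy task look arbitrarily hard. Also, the optimal allocation ignores most of the $KS$ constraints, so the agent must search for the few that matter.

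Our contributions, under Assumptions 1 and 2 and as $T\to\infty$, are the following.

- We show that every strategy needs, on some instance, essentially $K+S-2$ times the fixed-confidence complexity of the hardest task (Theorem 1). A single constraint already makes the price linear in $K$.
- We show that no strategy can improve on $H$ by more than order $M^{2/3}$ throughout a neighborhood of an instance with comparable tasks, each having at least two feasible arms (Theorem 2).
- We construct a strategy that matches both bounds in order (Theorem 3). Its coefficient on $H$ is exactly one for every $M$, and its overhead is $O(K+S)$ copies of the hardest task.

**Fixed-budget best arm identification.** Without constraints, the worst-case ratio of fixed-budget to fixed-confidence complexity has order $\log K$ (Audibert et al., 2010; Carpentier & Locatelli, 2016). Qin (2022) asked whether an instance-optimal exponent exists. Degenne (2023) and Goldberger (2026) give negative results for a single task. Balagopalan et al. (2026) convert fixed-confidence algorithms into fixed-budget ones, losing a factor logarithmic in the budget.

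**Multi-task best arm identification.** GapE (Gabillon et al., 2011) must be tuned with the sum of inverse squared gaps, and its guarantee is $144$ times that sum. Antos et al. (2025) reduce the constant to $41$. The parameter-free method of Bubeck et al. (2013) loses a factor $\log(MK)$. Work in simulation optimization computes the best static allocation for a known instance (Glynn & Juneja, 2004; Du et al., 2022). Convergence to that allocation does not by itself determine the error exponent of an adaptive procedure (see Li & Wan, 2026).

**Constrained best arm identification.** Hunter & Pasupathy (2013) derive static allocations under constraints. Faizal & Nair (2022) and Mukherjee & Moharir (2026) give gap-based fixed-budget bounds for related single-task models. We know of no earlier published determination of the price of a fixed budget relative to $H$.

## 2 Problem Formulation

In this section, we recall the model of MTRC and define the fixed-budget criterion.

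Let $M\ge1$, $K\ge2$ and $S\ge1$. In task $a$, arm $i$ has an objective with mean $\mu_i^a$ and risk metrics $Y^a_{i1},\dots,Y^a_{iS}$. The arm is feasible if the $\phi$-quantile of each risk metric is at most $b$. Equivalently,
$$F^a_{ij}:=\mathbb P(Y^a_{ij}\le b)\ge\phi\quad\text{for all }j\in[S].$$
We drop the index $a$ when the task is clear.

**Assumption 1.** *Each task has an arm $k^*$ with $F_{k^*j}>\phi$ for all $j$, such that every other arm $i$ has $\mu_i<\mu_{k^*}$ or $\min_jF_{ij}<\phi$.*

**Assumption 2.** *The objectives belong to a known single-parameter exponential family and have means in a known nondegenerate closed interval $I$. All $F_{ij}$ lie in a known closed interval $J\subset(0,1)$ with $\phi$ in its interior. The variance of the family on $I$, and the Bernoulli variance on $J$, lie in $[\sigma_-^2,\sigma_+^2]\subset(0,\infty)$.*

The variance bounds are additional to MTRC. They allow Gaussian objectives with $I=\mathbb R$, and any family on a compact interval of means. The laws of the risk metrics are otherwise arbitrary.

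A strategy is given $T$. It adaptively draws at most $T$ independent samples, each of one metric of one arm in one task, and recommends an arm for every task. Let $p_T(\mathcal P)$ be the probability that some recommendation is wrong on instance $\mathcal P$. The *difficulty* of $\mathcal P$ for the strategy is
$$\mathcal D(\mathcal P)=\limsup_{T\to\infty}\frac{T}{\log(1/p_T(\mathcal P))}.$$
A budget of about $\mathcal D(\mathcal P)\log(1/\delta)$ gives error $\delta$, so $\mathcal D$ is directly comparable with $H$.

**Additional notation.** Put $R=K+S$. We write $d(x,m)$ for the Kullback–Leibler divergence between means $x$ and $m$, in the objective family or the Bernoulli family as appropriate. For a nonnegative vector $y$, $|y|$ is the sum of its entries.

## 3 Sample Complexity

In this section, we rewrite the fixed-confidence complexity and state two lower bounds. Proofs are in Appendices A and B.

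### 3.1 The fixed-confidence benchmark

To confirm that arm $k$ is best in a task, the agent must pass $R-1$ *checks*. Each check $p$ has a parameter $z_p$, a margin $\Delta_p(z_p)$, and an amount of evidence $g_p(y,z_p)$ under a nonnegative allocation $y$.

- The *safety check* $j\in[S]$ has parameter $F_{kj}$ and one coordinate $y_j$. It has
$$\Delta_p=(F_{kj}-\phi)_+,\qquad g_p=y_j\,d(F_{kj},\phi)\,\mathbb I(F_{kj}>\phi).$$
- The *rival check* $i\ne k$ has parameter $(\mu_k,\mu_i,F_i)$, where $F_i=\min_jF_{ij}$, and corresponding coordinates $(y_*,y_i^{\rm o},y_i^{\rm r})$. Its margin is $\Delta_p=\max\{\mu_k-\mu_i,\ \phi-F_i,\ 0\}$, and
$$g_p=\min_{m\le m'}\big[y_*d(\mu_k,m)+y_i^{\rm o}d(\mu_i,m')\big]+y_i^{\rm r}\,d(F_i,\phi)\,\mathbb I(F_i<\phi).$$

Only $y_*$ is shared between checks. The *own count* $r_p(y)$ is $y_j$ for a safety check and $y_i^{\rm o}+y_i^{\rm r}$ for a rival check. Let $\pi_p$ be the uniform probability vector on the coordinates of $p$. For any family $z=(z_p)$ with positive margins, define the convex program
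$$H(z)=\min\{|y|:\ g_p(y,z_p)\ge1\text{ for all }p\}.\tag{1}$$
Here different checks may use different values for $\mu_k$.

Let $H_a$ be the value of (1) for the best arm and the true parameters of task $a$. The complexity $\mathcal H^*(\mathcal P)$ in Theorem 1 of MTRC equals $H=\sum_aH_a$. Indeed, its program is homogeneous and separates over tasks, and a rival's risk samples are best spent on its most violated constraint. We also write
$$H_{\max}=\max_aH_a,\qquad \Gamma=H^{-1/3}\sum_aH_a^{4/3},\qquad \bar\Gamma=\Big(\sum_aH_a^{3/2}\Big)^{2/3}.$$
Note that $\Gamma\le H$. For equally hard tasks, $\Gamma=\bar\Gamma=M^{2/3}H_1$.

**Lemma 1.** *There is $B\ge1$, depending only on $\sigma_\pm$, for which the following hold. Sums run over the coordinates $e$ of check $p$.*

*(a) $g_p(\cdot,z)$ is nondecreasing, positively homogeneous and superadditive, and $g_p(\pi_p,z)\ge\Delta_p(z)^2/B$.*

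*(b) $g_p(y,z')\le B\big[r_p(y)\Delta_p(z)^2+\sum_ey_e(z_e-z'_e)^2\big]$.*

*(c) $g_p(y,z')\ge g_p(y,z)-B\Delta_p(z)\sum_e\min\{y_e,r_p(y)\}\,|z_e-z_e'|$.*

*(d) Every minimizer $y$ of (1) has $r_p(y)\Delta_p^2\in[1/B,B]$. Moreover, $H(z)/\sum_p\Delta_p^{-2}\in[1/B,B]$.*

### 3.2 Lower bounds on the difficulty

**Theorem 1.** *For every strategy, every $M$ and every $\varepsilon>0$, there is an instance of $M$ identical tasks satisfying Assumptions 1–2 with*
$$\mathcal D(\mathcal P)\ge(K+S-2-\varepsilon)\,H_{\max}.$$

The dependence on $S$ comes from Degenne's (2023) argument for the positivity problem. For the dependence on $K$, we use arms ordered by their means whose constraint violations shrink geometrically. Making any one of them feasible makes all later arms easy to reject. Each arm is therefore the only hard part of some alternative, and each demands a full share of the budget.

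**Theorem 2.** *There is a constant $C'$, depending on $K,S,\phi,I,J$ and $\sigma_\pm$, with the following property. Let $\mathcal Q$ satisfy Assumptions 1–2 and have at least two feasible arms in each task. For every strategy there is an instance $\mathcal P$ satisfying Assumptions 1–2 and differing from $\mathcal Q$ in at most one task, such that*
$$H_{\max}(\mathcal P)\le C'\bar\Gamma(\mathcal Q)\qquad\text{and}\qquad\mathcal D(\mathcal P)\ge H(\mathcal P)-C'\bar\Gamma(\mathcal Q).$$

**Remark 1.** Theorem 1 is a worst-case bound and Theorem 2 is a local minimax bound. Neither claims a lower bound at every instance. Both apply to strategies that observe the risk metrics themselves, although our strategy uses only the indicators $\mathbb I(Y\le b)$.

## 4 The Optimal Strategy

In this section, we describe the strategy and state the main theorem. The proof is in Appendix C.

### 4.1 Scout-and-Verify strategy

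Each task has one *scout*, which proposes an arm, and $K$ *verifiers*, one for each candidate arm. All components use separate streams of samples. Every estimate is a sample mean clipped to $I$ or $J$, and ties are broken by fixed rules.

**Scout.** The scout starts with one sample of each metric. Its *leader* is the empirically best feasible arm, or arm 1 if no arm looks feasible. In one *round* it samples once each metric in the following set, which has at most $2R$ elements:

- the objective of every arm;
- for every arm, the constraint with the smallest estimate of $F_{ij}$;
- every constraint of the leader.

**Verifier.** Define
$$\rho(r)=\min\{1,(Rr/T)^{1/3}\},\qquad s(r)=r\rho(r),\qquad\psi(r)=\lceil s(r)/(36S)\rceil.$$
The verifier of arm $k$ keeps a virtual allocation $y$ over the coordinates of the checks for $k$, and a number $\Pi$ called its *promise*. Both start at zero. It holds two kinds of streams.

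- *Pilot streams.* Check $p$ has $\psi(r_p(y)+1)$ samples of each metric on which it depends. There are at most $S+2$ such metrics. They give a plug-in estimate $\nu_p$ of $z_p$.
- *Evidence streams.* Coordinate $e$ has $\max\{1,\lceil y_e-s(y_e)/2\rceil\}$ samples, with estimate $\hat z_e$. The stream of a coordinate $y_i^{\rm r}$ pools the constraints of arm $i$. Its $n$-th sample comes from the constraint whose first $\psi(n)$ pilot samples give the smallest estimate.

The statistic of the verifier is $Z=\min_pg_p(y,\hat z_p)$. One *step* is one of the following operations, after which the pilot streams and then the evidence streams are extended.

- *Repair.* If some check has $\Delta_p(\nu_p)=0$ or $g_p(y,\hat z_p)<\Pi$, add $\pi_p$ to $y$ for one such check.
- *Plan.* Otherwise, let $y(\nu)$ minimize (1) at $\nu$. Add $y(\nu)/H(\nu)$ to $y$, and add $1/H(\nu)$ to $\Pi$.

**Sampling rule and decision rule.** The budget goes to the task with the least evidence so far.

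---

**Algorithm 1** Scout-and-Verify, with a constant $\Lambda$

1. **Initialization.** Draw one sample in every stream. Give each task counter $n_a=0$, credit $0$, record $0$ and recommendation $1$.
2. **For** $t=1,2,\dots$:
   - Choose a task $a$ with the smallest record, and increase $n_a$ by one.
   - Add $\xi_t=\min\{1/R,\ \Lambda n_a/t\}$ to its credit. Run its scout until it has completed $\lfloor\text{credit}\rfloor$ rounds in total.
   - Perform one step of the verifier of the scout's leader $k$.
   - If that verifier's $Z$ exceeds the task's record, set the record to $Z$ and the recommendation to $k$.
3. **Output.** When the budget runs out, discard the unfinished iteration and return the recommendations.

---

### 4.2 Guarantee

**Theorem 3.** *There are positive constants $\Lambda,c_0,C_0$, depending only on $\sigma_\pm$, such that for all $M,K,S$ and every instance satisfying Assumptions 1–2, Algorithm 1 has*
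$$\mathcal D(\mathcal P)\le H-c_0\Gamma+C_0(K+S)H_{\max}.\tag{2}$$

**Corollary 1.** *Fix $K,S$ and numbers $\alpha,A,\beta\ge0$. Suppose that for every $M$ some strategy has $\mathcal D\le\alpha H-A\Gamma+\beta H_{\max}$ on all instances satisfying Assumptions 1–2. Then $\alpha\ge1$ and $\alpha+\beta\ge K+S-2$. If $\alpha=1$, then also $A\le C'(1+\beta)$.*

For $M=1$, Theorems 1 and 3 show that the best worst-case ratio $\mathcal D/H$ is $\Theta(K+S)$. For $M$ equally hard tasks, (2) reads
$$\mathcal D/H\le1-c_0M^{-1/3}+C_0(K+S)/M .$$
Hence order $K+S$ tasks are necessary and sufficient for a ratio bounded independently of $K$ and $S$. The ratio falls below one when $M>(C_0R/c_0)^{3/2}$. This is consistent with MTRC, because a fixed-confidence strategy must keep its error level even on alternatives arbitrarily close to a tie.

**Technical novelty.** A verifier computes its statistic as if it had $y_e$ samples, but it draws only about $y_e-s(y_e)/2$. This overstates the evidence, yet it barely helps a wrong arm, whose estimates must first cross a true margin. The samples saved pay for the search among constraints. The cube root in $\rho$ balances these two effects, and it is what keeps the coefficient of $H$ equal to one. Repairs confine the cost of a bad pilot to one check, and the scout makes few mistakes while sampling only $O(K+S)$ of the metrics in each round.

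**Comparison to previous work.** Plan steps are a form of the tracking of Garivier & Kaufmann (2016). Equalizing evidence across tasks follows APT (Locatelli et al., 2016) and the efficient strategy of MTRC. Likelihood-ratio boundaries that relax with the sample size appear in Lai (1988).

## 5 Conclusion

Under bounded variances, a fixed budget costs the fixed-confidence complexity plus at most $O(K+S)$ copies of the hardest task, and this order is necessary. Many comparable tasks yield a saving of order $M^{2/3}$. The guarantee is asymptotic in $T$ for each instance, and its constants are large. Three questions remain: the exact constants, the dependence of the middle term on $K$ and $S$, and sharp bounds at moderate budgets.

## A Properties of the Checks

Throughout the appendices, $C$ is a positive constant that depends only on $\sigma_\pm$ and may change from line to line.

In an exponential family, $d(x,m)=\int_x^m(v-x)/\mathrm{Var}(v)\,dv$. On $I$ and $J$ we therefore have
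$$\frac{(x-m)^2}{2\sigma_+^2}\le d(x,m)\le\frac{(x-m)^2}{2\sigma_-^2},\qquad|\partial_xd|\le\frac{|x-m|}{\sigma_-^2},\qquad|\partial_md|=\frac{|x-m|}{\mathrm{Var}(m)}.\tag{3}$$
It follows that $\sqrt d$ is $C$-Lipschitz in each argument, and that
$$\sqrt{d(x,z)}\ge\sqrt{d(x,m)}+|z-m|/C\quad\text{whenever $m$ lies between $x$ and $z$.}\tag{4}$$

**Proof of Lemma 1.** Each $g_p(\cdot,z)$ is an infimum of linear functions with nonnegative coefficients. This gives the first three properties in (a).

Let $G$ be the objective term of a rival check. Put $\delta=(\mu_k-\mu_i)_+$ and $\tilde y=y_*y_i^{\rm o}/(y_*+y_i^{\rm o})$, with $0/0=0$. Then $\tilde y\le\min\{y_*,y_i^{\rm o}\}$. If $\delta>0$, the minimum defining $G$ is attained when $m=m'$ is the weighted average of the two means. By (3), $G$ lies between $\tilde y\delta^2/(2\sigma_+^2)$ and $\tilde y\delta^2/(2\sigma_-^2)$. Its derivative in either mean is at most $\tilde y\delta/\sigma_-^2$ in absolute value. Hence $\sqrt G$ is $C\sqrt{\tilde y}$-Lipschitz in each mean.

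The constraint terms obey the same bounds, with their own count and margin in place of $\tilde y$ and $\delta$. This gives (b) and the rest of (a). Applying $G'\ge G-2\sqrt G\,|\sqrt G-\sqrt{G'}|$ to each term gives (c).

In (d), the lower bounds follow from (b) with $z'=z$. The allocation $\sum_pB\Delta_p^{-2}\pi_p$ is feasible, which bounds $H(z)$ from above. Finally, deleting the own coordinates of $p$ and adding $B\Delta_p^{-2}\pi_p$ preserves feasibility. A minimizer must therefore have $r_p\le B\Delta_p^{-2}$. ∎

A safety margin is at most one, so $H(z)\ge1/B$.

## B Sample Complexity Analysis

To change $F_{ij}$, we reweight the law of $Y_{ij}$ on the two sides of $b$. The divergence between the two laws is then exactly the Bernoulli divergence. The following lemma is standard (Kaufmann et al., 2016; Degenne, 2023).

**Lemma 2.** *If $\mathcal D(\mathcal Q)<\infty$, there are weights $\omega\ge0$ on the metrics, with $|\omega|\le1$, such that*
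$$1/\mathcal D(\mathcal P)\le\sum_e\omega_e\,\mathrm{KL}(\mathcal Q_e,\mathcal P_e)$$
*for every $\mathcal P$ whose best arm differs from that of $\mathcal Q$ in some task.*

*Proof.* Let $N_e$ count the samples of metric $e$. Apply data processing to the event that the output is correct for $\mathcal Q$:
$$\sum_e\mathbb E_{\mathcal Q}[N_e]\,\mathrm{KL}(\mathcal Q_e,\mathcal P_e)\ge(1-p_T(\mathcal Q))\log(1/p_T(\mathcal P))-\log2 .$$
Divide by $T$ and pass to a subsequence on which $\mathbb E_{\mathcal Q}[N]/T$ converges. ∎

In both proofs below we may assume $\mathcal D(\mathcal Q)<\infty$, since otherwise $\mathcal P=\mathcal Q$ works.

### B.1 Proof of Theorem 1

Fix $\mu_1>\dots>\mu_K$ in $I$ and $F^\circ>\phi$ in $J$. For small $\tau>0$, set
$$F_{i1}=\phi-\tau^{2i}\quad(i\le K-2),\qquad F_{K-1,j}=\phi+\tau^{2K-2}\quad(j\le S).$$
All other entries equal $F^\circ$. The best arm is $K-1$. Let $\mathcal Q$ consist of $M$ copies of this task.

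There are $K+S-2$ displayed entries. One of them has weight at most $1/(K+S-2)$ in Lemma 2, summed over the tasks. Write its distance from $\phi$ as $\tau\delta$. In every task, move this entry to distance $\delta$ on the other side of $\phi$, and call the result $\mathcal P$. The best arm becomes $i$ if the entry was $F_{i1}$ with $i\le K-2$, and becomes $K$ otherwise.

In $\mathcal P$, sampling only the moved entry passes the check that contains it at cost $1/d(\phi\pm\delta,\phi)$. Every other margin is either at least $\delta/\tau$ or bounded below independently of $\tau$. By Lemma 1(a), as $\tau\to0$,
$$H_{\max}(\mathcal P)\le(1+o(1))\,2\phi(1-\phi)/\delta^2.$$
The divergence at the moved entry is $(1+o(1))\delta^2/(2\phi(1-\phi))$. Lemma 2 gives $\mathcal D(\mathcal P)\ge(K+S-2-o(1))H_{\max}(\mathcal P)$. ∎

### B.2 Proof of Theorem 2

Here $C'$ may change from line to line. Choose $r_0>0$ such that $\phi\pm r_0\in J$ and $Kr_0$ is at most the length of $I$. Put $r=r_0/\sqrt{B\bar\Gamma}$, which is at most $r_0$ because $\bar\Gamma\ge H_{\max}\ge1/B$.

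Let $\omega^a$ be the weights of task $a$ in Lemma 2, and let $k$ be its best arm. By (1) and homogeneity, some check has evidence at most $|\omega^a|/H_a$, even after each rival's risk weights are moved to its most violated constraint. So a change of task $a$ with weighted divergence at most $|\omega^a|/H_a$ achieves one of two things:

1. $F_{kj}=\phi$ for some $j$.
2. Some rival $i$ is feasible and has $\mu_i\ge\mu_k$.

We perturb this changed task further. In case 1, set $F_{kj}=\phi-r$. Replace every other entry $F\ge\phi$ by $\max\{F,\phi+r\}$, and every entry $F<\phi$ by $\min\{F,\phi-r\}$. Sort the means increasingly, placing $i$ after $k$ in case 2. Replace the $l$-th mean by
$$\min\{\mu_{(l)}+(l-1)r,\ \sup I-(K-l)r\}.$$
No parameter moves by more than $Kr$, and the new means are at least $r$ apart.

The new task has a feasible arm, and its best arm is not $k$. All its margins are at least $r$, so its complexity is at most $BR/r^2\le C'\bar\Gamma$. Let $\mathcal P^a$ be $\mathcal Q$ with this task substituted. Lemma 2, the Lipschitz property of $\sqrt d$ and Minkowski's inequality give
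$$1/\mathcal D(\mathcal P^a)\le|\omega^a|\big(H_a^{-1/2}+C'\bar\Gamma^{-1/2}\big)^2 .$$
Since $\sum_a|\omega^a|\le1$,
$$\max_a\mathcal D(\mathcal P^a)\ge\sum_aH_a\Big(1-2C'\sqrt{H_a/\bar\Gamma}\Big)=H(\mathcal Q)-2C'\bar\Gamma .$$
Finally, $H(\mathcal P^a)\le H(\mathcal Q)+C'\bar\Gamma$. ∎

### B.3 Proof of Corollary 1

Theorem 1 with $M=1$ gives $\alpha+\beta\ge K+S-2$. Next, apply Theorem 2 to $M$ copies of a task with two feasible arms and complexity $H_1$. The resulting instance has $H=(1+o(1))MH_1$ and $\Gamma\ge(1-o(1))M^{2/3}H_1$. Hence
$$(1-\alpha)H+(A-o(1))M^{2/3}H_1\le C'(1+\beta)M^{2/3}H_1 .$$
Let $M\to\infty$. ∎

## C Analysis of the Strategy

Terms written $O(1)$ may depend on the instance and the constants, but not on $T$. Within a task, the verifier of $k^*$ is *correct* and the others are *wrong*. Let $z_p$ and $\Delta_p$ be the true parameters and margins of the checks for $k^*$. Put $h_p=\Delta_p^{-2}$ and $\eta=\min_p\Delta_p$. By Lemma 1(d), $\eta^{-2}\le\sum_ph_p\le BH_a$.

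The function $s$ is increasing and $\frac43$-Lipschitz. Also, $s(r)\le r$, and $s(r)/r^{4/3}$ is nonincreasing.

A verifier that has made $n$ steps has $|y|=n$. The own coordinates of check $p$ save at least $s(r_p/2)/2\ge s(r_p)/6$ samples, while its pilots use at most $s(r_p)/12+O(1)$. The number of samples used by the verifier thus lies between
$$n/2\qquad\text{and}\qquad n-\tfrac1{12}\sum_ps(r_p)+O(1).\tag{5}$$

### C.1 Deviations

Generate the first $T$ samples of every stream in advance, pilots first. For a stream, let $\hat z(n)$ be the estimate from its first $n$ samples. Let $\bar z(n)$ be the average of their means, conditional on the pilots in the case of a pooled stream. The *deviation* of the stream is
$$1+\max_{n\le T}\ n\,d(\hat z(n),\bar z(n)).$$
Let $E_a$ be the sum of the deviations in task $a$, and let $E=\sum_aE_a$.

**Lemma 3.** *For every fixed $v>0$, $\mathbb P(E>vT)\le\exp(-vT+o(T))$.*

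*Proof.* Chernoff's bound gives $\mathbb P(n\,d(\hat z(n),\bar z(n))>w)\le2e^{-w}$, since clipping only reduces the divergence. The same bound holds for independent Bernoulli variables with unequal means (Hoeffding, 1963, Theorem 1). It therefore applies to pooled streams, conditionally on the pilots.

By a union bound, each deviation has exponential moment of order $\lambda\in(0,1)$ at most $2eT/(1-\lambda)$. The pilots are independent, and the other streams are independent given the pilots. There are $O(1)$ streams, so $\mathbb Ee^{\lambda E}$ is at most polynomial in $T$. Apply Markov's inequality and let $\lambda\uparrow1$. ∎

The rest of the analysis is deterministic.

### C.2 The scout

**Lemma 4.** *Suppose the scout of task $a$ has total deviation $V$. Then its leader is wrong after $m$ rounds for at most $1+CH_aV$ of the values $m\ge0$ that it reaches.*

*Proof.* Suppose every metric due to be sampled in a round has estimation error below $\eta/2$. The smallest constraint estimate of $k^*$ then exceeds $\phi$, so $k^*$ looks feasible. The leader $k$ therefore looks feasible and looks at least as good as $k^*$. It follows that $\mu_k>\mu_{k^*}-\eta$ and that $F_{kj}>\phi-\eta$ for all $j$. Every rival margin is at least $\eta$, so $k=k^*$.

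Thus each round that begins with a wrong leader samples a stream whose error is at least $\eta/2$. By (3), the length of that stream is at most $C\eta^{-2}$ times its deviation, and the round increases this length. Sum over the streams, and add one for the final leader. ∎

### C.3 Wrong verifiers

**Lemma 5.** *Suppose the evidence streams of a wrong verifier in task $a$ have total deviation $U$. Then at all times*
$$Z\le2U\qquad\text{and}\qquad Z\le U\,(1+CRH_aU/T)^2 .$$

*Proof.* Let $k\ne k^*$ be its arm. Either $F_{kj}\le\phi-\eta$ for some $j$, or $\mu_k\le\mu_{k^*}-\eta$. In the first case, consider its safety check $j$. In the second, consider its rival check $k^*$, whose pooled stream has $\bar z\ge\phi+\eta$.

For each coordinate of that check, put $m_e=\phi$ for a constraint and $m_e=(\mu_k+\mu_{k^*})/2$ for an objective. Then $|\bar z_e-m_e|\ge\eta/2$. By the definition of $g_p$,
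$$Z\le\sum_e y_e\,d(\hat z_e,m_e),$$
where the sum runs over the coordinates for which $m_e$ lies between $\hat z_e$ and $\bar z_e$.

Take such a coordinate, with deviation $U_e$ and $\rho=\rho(y_e)$. It has at least $y_e(1-\rho/2)$ samples. By (4),
$$\sqrt{y_ed(\hat z_e,m_e)}\le\sqrt{\frac{U_e}{1-\rho/2}}-\frac{\eta\sqrt{y_e}}C .$$
This gives the first claim. For the second, use $(1-\rho/2)^{-1/2}\le1+\rho/2$ and $y_e\ge T\rho^3/R$. The right side is then at most
$$\sqrt{U_e}+\max_{\rho\ge0}\Big[\frac{\rho\sqrt{U_e}}2-\frac\eta C\sqrt{\frac TR}\,\rho^{3/2}\Big]\le\sqrt{U_e}\Big(1+\frac{CRU_e}{\eta^2T}\Big).$$
Square and sum. ∎

### C.4 The correct verifier

Let $U$ be the total deviation of its evidence streams, and let $V_p$ be that of the pilots of check $p$. Put
$$u_p(r)=\sigma_+\sqrt{72SV_p/s(r)} .$$
By (3), pilot estimates based on $\psi(r)$ samples have error at most $u_p(r)$. The properties of $s$ show that $u_p$ decreases, that $ru_p(r)$ increases from $0$, and that
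$$\int_0^ru_p\le3r\,u_p(r).\tag{6}$$
The $n$-th sample of a pooled stream has mean in $[F_i,F_i+2u_p(n)]$. By (6),
$$0\le\bar z(n)-F_i\le6u_p(n).$$
Every evidence stream has at least $y_e/2$ samples, so $\sum_ey_e(\hat z_e-\bar z_e)^2\le CU$. Lemma 1(b) and (c) now give, at all times,
$$g_p(y,\hat z_p)\le C(r_p\Delta_p^2+U),\tag{7}$$
$$g_p(y,\hat z_p)\ge g_p(y,z_p)-C\Delta_p\big(\sqrt{r_pU}+r_pu_p(r_p)\big).\tag{8}$$
For (7), we used that the pooling bias can only reduce the margin. For (8), we used $y_i^{\rm r}u_p(y_i^{\rm r}/2)\le2r_pu_p(r_p)$.

Multiply (7) by $h_p$ and sum over $p$. Together with Lemmas 1(d) and 5, this shows that after $n_a$ iterations on task $a$,
$$\text{record of task }a\ \le\ C(n_a/H_a+E_a).\tag{9}$$

Below, $C_\gamma$ denotes constants that depend only on $\sigma_\pm$ and $\gamma$.

**Lemma 6.** *Let $\gamma\in(0,1)$ and $L\ge C_\gamma RH_a$. Suppose the correct verifier of task $a$ has total deviation $E'$ and has made $n$ steps, each of which began with $Z\le c$. Then*
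$$n\le H_ac+\frac1{24}\sum_ps(r_p)+\gamma LE'+C_\gamma\Big(\frac{RH_a^2T}{L^2}+\frac{H_an}L\Big)+O(1).$$

*Proof.* Let $r_p$ be the own count after the $n$ steps, and put $\epsilon_p=r_pu_p(r_p)/\Delta_p$.

A step that starts at own count $r$ raises it by at most one, and the pilot error $\|\nu_p-z_p\|_\infty$ at that step is at most $u_p(r+1)$. Write $\omega=y(\nu)/H(\nu)$ for the increment of a plan step. By (6),
$$\sum_{\text{plan steps}}r_p(\omega)\,\|\nu_p-z_p\|_\infty\le3\Delta_p\epsilon_p.\tag{10}$$

*Plan steps.* Let $y^\circ$ minimize (1) at the true parameters. Lemma 1(c) and (d) give
$$g_p(y^\circ,\nu_p)\ge1-C\|\nu_p-z_p\|_\infty/\Delta_p.$$
Make up each shortfall by adding a multiple of $\pi_p$. By Lemma 1(a),
$$H(\nu)\le H_a+C\sum_p\frac{\|\nu_p-z_p\|_\infty}{\Delta_p\,\Delta_p(\nu_p)^2}.$$
Divide by $H(\nu)$ and use $\Delta_p(\nu_p)^{-2}\le B\,r_p(y(\nu))$:
$$1\le\frac{H_a}{H(\nu)}+C\sum_pr_p(\omega)\frac{\|\nu_p-z_p\|_\infty}{\Delta_p}.$$
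Each plan step begins with $\Pi\le Z\le c$ and adds at most $B$ to $\Pi$. The terms $1/H(\nu)$ therefore sum to at most $c+B$. By (10), there are at most $H_a(c+B)+C\sum_p\epsilon_p$ plan steps.

*Repair steps.* Call check $p$ *cold* while its own count $r$ has $u_p(r)>\Delta_p/4$, and *warm* afterwards. While it is cold,
$$r\le4ru_p(r)/\Delta_p\le4\epsilon_p.$$
A repair raises $r$ by at least $2/3$, so there are at most $1+6\epsilon_p$ cold repairs. Apply (7) at the last plan step begun while $p$ is cold. Since $U\ge1$, the total promise made by all such steps is at most
$$\Pi_0=C(\epsilon_p\Delta_p^2+U).$$

While $p$ is warm, $\Delta_p(\nu_p)\in[\Delta_p/2,3\Delta_p/2]$. By Lemma 1(c), each warm plan step has
$$g_p(\omega,z_p)\ge1/H(\nu)-C\Delta_p\,r_p(\omega)\|\nu_p-z_p\|_\infty .$$
Suppose $p$ has been repaired $m$ times and its last repair was warm. Just before that repair, $g_p(y,\hat z_p)<\Pi$. At the same moment, superadditivity and (10) give
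$$g_p(y,z_p)\ge\Pi-\Pi_0-C\epsilon_p\Delta_p^2+(m-1)\Delta_p^2/B .$$
Comparing with (8), we obtain
$$m\le C\big(1+\epsilon_p+\sqrt{r_ph_pU}+h_pU\big).$$
This bound also covers the case in which all repairs were cold. Summing over checks and using Cauchy–Schwarz,
$$n\le H_ac+C\sum_p\epsilon_p+C\sqrt{nH_aU}+CH_aU+O(1).\tag{11}$$

*Absorbing the errors.* Since $L\ge C_\gamma H_a$, the two terms containing $U$ total at most $\gamma LU+C_\gamma H_an/L$.

For a check with $r_p>0$, put $\rho=\rho(r_p)$. Then $\epsilon_p\le C\sqrt{SV_ph_pr_p/\rho}$, so its term in (11) is at most
$$\gamma LV_p+\theta_pr_p/\rho,\qquad\text{where }\theta_p=C_\gamma Sh_p/L .$$
The assumption on $L$ lets us take $\theta_p\le1/24$. If $\rho^2\ge24\theta_p$, then $\theta_pr_p/\rho\le s(r_p)/24$. Otherwise $\rho<1$, so $r_p=T\rho^3/R$ and $\theta_pr_p/\rho\le24\theta_p^2T/R$. Finally,
$$\sum_p\theta_p^2T/R\le C_\gamma RH_a^2T/L^2 .$$
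Substituting these bounds into (11) proves the lemma. ∎

### C.5 Proof of Theorem 3

We choose a small $\gamma$, set $\Lambda=\gamma^{-2}$, and then choose a large $C_0$. The constant $c_0\le1/4$ is fixed in Step 4. None of $C$, $C_\gamma$ and $c_0$ depends on $C_0$. Put
$$L=H+C_0RH_{\max},\qquad x=\frac T{L-c_0\Gamma}\in\Big[\frac TL,\frac{4T}{3L}\Big].$$
By Lemma 3, it suffices to show that for large $T$ the output is correct whenever $E\le x$.

Suppose instead that $E\le x$ and the recommendation for task $a_0$ is wrong. Let $U$ be the deviation of the evidence streams of the recommended arm's verifier, and put $W=E-U\le x-U$. Then $W$ includes the deviations of all scouts, all correct verifiers and all other tasks.

Let $c$ be the smallest final record. Lemma 5 gives
$$c\le2x,\qquad Hc\le H(x-W)+CRH_{\max}x.\tag{12}$$
Let $n_a(t)$ count the iterations on task $a$ among the first $t$. Let $c(t)\le c$ be the smallest record at the start of iteration $t$, which is nondecreasing in $t$. By (5), there are at most $2T$ iterations.

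We will bound all losses by multiples of
$$\Xi=\gamma LW+C_\gamma RH_{\max}x .$$
This quantity absorbs $O(1)$ terms when $T$ is large.

**Step 1: iterations with the correct leader.** Let $n_a^+(t)$ count these iterations for task $a$. Each began with $Z\le c(t)$, so Lemma 6 gives
$$n_a^+(t)\le H_ac(t)+\tfrac1{24}\sum_ps(r_p)+w_a,\qquad\sum_aw_a\le\Xi.\tag{13}$$
Here $w_a$ collects the last three terms of Lemma 6, evaluated at the final step count. The bound on $\sum_aw_a$ uses $H\le L$, $T/L\le x$, and the bound $2T$ on the number of iterations. Since $\sum_ps(r_p)\le n_a^+(t)$, we also have
$$n_a^+(t)\le2H_ac(t)+2w_a.\tag{14}$$

**Step 2: iterations with a wrong leader.** The iterations that use the leader after a given number of scout rounds add at most $2$ to the credit. By Lemma 4, the values $\xi_t$ at the wrong iterations of task $a$ sum to at most $2+CH_aV$, where $V$ is the deviation of its scout.

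Call a wrong iteration on task $a$ *starved* if $n_a(t)/t<\gamma H_a/L$. Every other wrong iteration has $\xi_t\ge H_a/(\gamma L)$, provided $C_0\ge1/\gamma$. Over all tasks, these other iterations number at most $C\gamma LW+O(1)\le C\Xi$.

Up to time $t$, task $a$ has at most $\gamma H_at/L$ starved iterations, so all tasks together have at most $\gamma t$. In particular, task $a_0$ has at most $2H_{\max}x$ over the whole run.

Let $t^*$ be the last starved iteration on a task $a\ne a_0$, if there is one. That task has $E_a\le W$, so (9) gives $c(t^*)\le C(\gamma t^*/L+W)$. Counting the iterations up to $t^*$ with (14),
$$t^*\le2Hc(t^*)+C\Xi+\gamma t^*\le C(\gamma t^*+LW+\Xi).$$
For small $\gamma$ this yields $t^*\le C(LW+\Xi)$, and hence $\gamma t^*\le C\Xi$. In total there are at most $C\Xi$ wrong iterations.

**Step 3: samples used by the scouts.** These number at most $2R\sum_t\xi_t+O(1)$. Steps 1 and 2 give
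$$n_a(t)\le2H_ac(t)+v_a,\qquad\text{with }\sum_av_a\le C\Xi .$$
First consider iterations with $t\le H_{\max}x$, or with $n_a(t)\le2v_a$ for the chosen task $a$. There are at most $C\Xi$ of them, and each has $R\xi_t\le1$.

Every other iteration has $n_a(t)\le4H_ac(t)$. There are thus at most $4Hc\le8Hx$ of them. Multiplying (9) by $H_a$ and summing over tasks shows that at such an iteration
$$Hc(t)\le C(t+H_{\max}x)\le Ct.$$
Hence $\xi_t\le C\Lambda H_{\max}/H$. These iterations contribute at most $C_\gamma RH_{\max}x$ to $R\sum_t\xi_t$. The scouts therefore use at most $C\Xi$ samples.

**Step 4: the budget cannot have been exhausted.** One iteration uses $O(1)$ samples, so the completed iterations used $T-O(1)$. Let $\Psi$ be the final sum of $s(r_p)$ over the checks of all correct verifiers. By (5), (13) and Steps 2–3,
$$T\le Hc-\Psi/24+C\Xi.$$
Fix $\gamma$ small enough for Step 2 and so that $C\gamma\le1/8$ here. Then $C_\gamma$ depends only on $\sigma_\pm$, and
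$$T\le Hc-\frac\Psi{24}+\frac{LW}8+CRH_{\max}x.\tag{15}$$

If $c<x/2$ and $C_0$ is large, the right side is at most $5Lx/8$. This contradicts $T\ge3Lx/4$.

Now suppose $c\ge x/2$. Take a large constant $C_*$ depending only on $\sigma_\pm$. All but at most $C_*$ tasks have $E_a\le x/C_*$. In such a task, Lemma 5 shows that the record is held by the correct verifier. Then (7) gives $r_p\ge h_px/C$ for every check. Since $T\le Lx$ and $Rh_p/L\le B$,
$$\sum_ps(r_p)\ge\frac xC\Big(\frac RL\Big)^{1/3}\sum_ph_p^{4/3}\ge\frac xC\,L^{-1/3}H_a^{4/3}.$$
The last step uses Lemma 1(d) and the power-mean inequality over at most $R$ checks.

Each excluded task has $L^{-1/3}H_a^{4/3}\le H_{\max}$. Moreover,
$$L^{-1/3}\sum_aH_a^{4/3}=\Gamma(H/L)^{1/3}\ge\Gamma H/L\ge\Gamma-C_0RH_{\max}.$$
So there is a constant $c_0\in(0,1/4]$, depending only on $\sigma_\pm$, with
$$\Psi/24\ge c_0x\,(\Gamma-C_0RH_{\max}-C_*H_{\max}).$$
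Insert this bound and (12) into (15), and use $LW/8\le HW+C_0RH_{\max}x/8$. We obtain
$$T\le x\Big[H-c_0\Gamma+\Big(C+\frac{3C_0}8\Big)RH_{\max}\Big].$$
For large $C_0$, the right side is smaller than $x(L-c_0\Gamma)=T$, a contradiction.

Hence $p_T(\mathcal P)\le\mathbb P(E>x)$ for all large $T$. Lemma 3 gives $\mathcal D(\mathcal P)\le L-c_0\Gamma$, which is (2). ∎
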